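\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\var}{\operatorname{var}}

\title{Optimal rates for single parameters in sparse exponential families with bounded statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate one coordinate of an approximately $s$-sparse natural parameter from $n$ observations in a $p$-dimensional exponential family with bounded sufficient statistics. The Fisher information is bounded from below, but the worst possible sub-direction is subject to no sparsity, $\ell_1$-norm or tail condition. Over this class of families, the de-sparsified Lasso with sample splitting has the exact sparsity threshold $n^{1/3}/\log^{2/3}p$ for $\sqrt n$-consistency. Refitting with the absolute influence function as weight removes this obstruction: for $s=o(\sqrt n/\log p)$ it gives asymptotically honest confidence intervals of Cram\'er--Rao length. This extends to canonical generalized linear models with bounded responses and bounded covariates of unknown distribution. When the information is bounded from below throughout a convex parameter space, a second estimator, which is not computationally practical, has the rate $1/\sqrt n+s\log p/n$ for all $s$ up to a small multiple of $n/\log p$. The corresponding rate in sup-norm is $\sqrt{\log p/n}+s\log p/n$. For $p\ge s^3$ there are families in which neither rate can be improved.
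\end{abstract}

\section{Introduction}

We consider a single parameter of interest in a sparse high-dimensional exponential family. Let $n$ be the sample size, $p$ the dimension and $s$ the sparsity. Van de Geer \cite{vdG16} bounded the error of a coordinate of the Lasso in terms of the $\ell_1$-norm of the worst possible sub-direction, which is a rescaled column of the inverse Fisher information. In the linear model, de-sparsifying makes this norm disappear. In a nonlinear model it returns as a factor in front of the Taylor remainder. For exponential families with bounded statistics, \cite[Subsection 5.3]{vdG16} shows that the remainder itself is negligible when $s=o(n^{1/4}/\log p)$. This leaves open how much sparsity is needed, and whether the sub-direction has to be restricted at all.

We answer both questions. Suppose that the sufficient statistics are bounded and that the smallest eigenvalue of the Fisher information is bounded from below on a convex parameter space. We prove that in \emph{every} such family a coordinate can be estimated at the rate
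\begin{equation}\label{rate}
\frac1{\sqrt n}+\frac{s\log p}{n},
\end{equation}
for all $s$ up to a small multiple of $n/\log p$ (Theorem \ref{main.thm}). When $p\ge s^3$, some of these families allow nothing better (Theorem \ref{lower.thm}). Thus the rate known for Gaussian regression and Gaussian graphical models is the worst-case minimax rate over the whole class.

De-sparsifying does not give (\ref{rate}). A dense sub-direction can have a heavy-tailed influence function even though each sufficient statistic is bounded. We construct well-conditioned families in which the de-sparsified Lasso has a bias of order at least
$$\min\Bigl\{\frac{s^{3/2}\log p}{n},\ \sqrt{\frac{s\log p}{n}}\Bigr\},$$
and show that its exact threshold is $s\asymp n^{1/3}/\log^{2/3}p$ (Theorem \ref{desparse.thm}).

We use two constructions instead. For $s=o(\sqrt n/\log p)$, one extra convex fit is enough. It concentrates the accuracy of the initial estimator where the influence function is large. This yields confidence intervals and needs the information bound only at the true parameter. For $s$ beyond $\sqrt{n/\log p}$, the $\ell_1$-error of the initial estimator need not be small, and the fitted and true densities need not be comparable. There we combine an exact identity for pairs of parameters with a multiscale rounding argument. The resulting estimator establishes the rate, but we have no efficient algorithm for it.

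\subsection{Related work}

De-sparsifying goes back to \cite{ZZ14,vdG14,JM14}. In the linear model, \cite{JM14} needs no sparsity of the sub-direction. The rate (\ref{rate}) was found in \cite{Ren15} for Gaussian graphical models and in \cite{CG17} for Gaussian regression with unknown design. The results for nonlinear models known to us restrict the sub-direction or the tails of the influence function. Sparsity or boundedness conditions of this kind appear in \cite{vdG14,NL17,KLK21}. For binary regression, \cite{CGM23} works with sub-Gaussian covariate vectors, which makes the influence function light-tailed. The theory of exponential families of growing dimension in \cite{Por88} uses moment bounds that are uniform over directions. Global rates for the Lasso in exponential families are in \cite{Kak10}. Efficiency under sparsity is studied in \cite{JvdG18,vdG19}. The latter shows that the Cram\'er--Rao variance of the full model can sometimes be improved upon, and we do not claim that it is the smallest possible variance.

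Several of our tools are borrowed. Weighted $\ell_1$-penalized nuisance fits are used for doubly robust inference in \cite{Tan20,SRR19}. Our weight has a different purpose, namely to dominate a Taylor remainder. Sample splitting is as in \cite{Sch86}, and the weights of Subsection \ref{glm.sec} adapt the program of \cite{JM14}. Section \ref{all.sec} draws on estimation through families of tests \cite{Yat85,Bir06}, the median of means \cite{LM19}, Maurey's sampling argument \cite{Pis81}, rounding by binary digits \cite{LSV86} and Lindeberg's replacement method. The minimax lower bound uses a standard sparse mixture, as in \cite{Ren15,CG17,CCT17}.

\subsection{Organization of the paper}

Section \ref{setup.sec} introduces the model and the Lasso. Section \ref{desparse.sec} determines what de-sparsifying achieves. Section \ref{reweight.sec} presents the re-weighted estimator, first for exponential families and then for generalized linear models. Section \ref{all.sec} establishes the minimax rate. The proofs are collected in Section \ref{proofs.sec}. Most bounds are non-asymptotic, and we interpret them in asymptotic scenarios along the way.

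\section{Exponential families and the Lasso}\label{setup.sec}

Let $\mu$ be a known probability measure on a space $\mathcal X$. Let $\psi=(\psi_1,\dots,\psi_p)^T$, $p\ge3$, be known functions with
$$\max_j\|\psi_j\|_\infty\le1,$$
such that $1,\psi_1,\dots,\psi_p$ are linearly independent in $L_2(\mu)$. For $\theta\in\R^p$, the distribution $P_\theta$ has $\mu$-density
$$q_\theta:=\exp[\theta^T\psi-d(\theta)].$$
We write $P_\theta h:=\int h\,dP_\theta$ and $\|h\|_\theta^2:=P_\theta h^2$. Then $\dot d(\theta)=P_\theta\psi$, and the Fisher information $\I(\theta):=\ddot d(\theta)$ is the covariance matrix of $\psi$. We observe $n$ independent draws from $P:=P_{\theta^0}$, with empirical measure $P_n$. Throughout,
$$\lambda:=\sqrt{\log p/n},$$
and $c,C$ denote positive universal constants that may change from line to line.

The parameter of interest is $a^T\theta^0$ for a given $a\ne0$. Define
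$$g_\theta:=a^T\I(\theta)^{-1}(\psi-\dot d(\theta)),\qquad V(\theta):=a^T\I(\theta)^{-1}a=\|g_\theta\|_\theta^2,$$
and put $g_0:=g_{\theta^0}$, $V_0:=V(\theta^0)$. For $a=e_j$, the vector $\I(\theta^0)^{-1}a$ is proportional to the worst possible sub-direction. The influence function $g_\theta$ satisfies
\begin{equation}\label{repr}
P_\theta\bigl[g_\theta(\delta_0+\delta^T\psi)\bigr]=a^T\delta\qquad\text{for all }\delta_0\in\R,\ \delta\in\R^p .
\end{equation}

\begin{lemma}\label{stable.lem}
Let $\varepsilon:=\|\theta'-\theta\|_1$. Then $|\log(q_{\theta'}/q_\theta)|\le2\varepsilon$, $\I(\theta')\succeq e^{-2\varepsilon}\I(\theta)$ and $V(\theta')\le e^{2\varepsilon}V(\theta)$. If $\varepsilon\le1$, then also $\|g_{\theta'}-g_\theta\|_\theta\le C\varepsilon\sqrt{V(\theta)}$.
\end{lemma}

We assume approximate sparsity: for some $s\ge1$,
\begin{equation}\label{sparse}
\sum_{j=1}^p\min\{|\theta_j^0|/\lambda,1\}\le s .
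\end{equation}
This holds in particular when $\theta^0$ has at most $s$ non-zero entries. For $\kappa\in(0,1]$ put
$$r:=240\,s\lambda/\kappa .$$
We use either a local or a global bound on the information.

{\bf Condition L.} $\Theta=\R^p$, $\I(\theta^0)\succeq\kappa I$ and $r\le1$.

{\bf Condition G.} $\Theta$ is a closed convex set containing $\theta^0$, and $\I(\theta)\succeq\kappa I$ for all $\theta\in\Theta$.

Let $P'$ be the empirical measure of a fixed subset of at least $n/3$ observations. The Lasso based on this subset is
$$\hat\theta:=\arg\min_{\theta\in\Theta}\bigl\{d(\theta)-\theta^TP'\psi+8\lambda\|\theta\|_1\bigr\}.$$
Here and below, an estimator is given an arbitrary value if the minimum is not attained.

\begin{lemma}\label{lasso.lem}
The set $\TT:=\{\|(P'-P)\psi\|_\infty\le4\lambda\}$ has probability at least $1-2/p$. Under (\ref{sparse}) and either Condition L or Condition G, we have on $\TT$
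$$\|\hat\theta-\theta^0\|_1\le r,\qquad P\log(q_{\theta^0}/q_{\hat\theta})\le12\lambda r .$$
\end{lemma}

When splitting the sample we take $n$ divisible by three. The three folds have equal size and empirical measures $P^{(1)},P^{(2)},P^{(3)}$. The \emph{cross-fitted} version of an estimator is its average over the three cyclic permutations of the folds.

\section{The de-sparsified Lasso}\label{desparse.sec}

Let $v:\R^p\to\R^p$ be a non-random map. By a de-sparsified Lasso we mean either
\begin{equation}\label{desparse}
a^T\hat\theta+v(\hat\theta)^T\bigl(P_n\psi-\dot d(\hat\theta)\bigr),
\end{equation}
with $\hat\theta$ based on all observations, or the cross-fitted version of (\ref{desparse}) with $\hat\theta$ based on $P^{(1)}$ and $P_n$ replaced by $P^{(2)}$. The natural choice is $v(\theta)=\I(\theta)^{-1}a$, and we write $\hat b$ for the cross-fitted estimator with this choice. Other maps $v$ cover approximate inverses of the Hessian $\I(\hat\theta)$, such as the nodewise Lasso.

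\begin{theorem}\label{desparse.thm} Let $t\ge1$.

{\bf Part I.} Assume (\ref{sparse}) and Condition L. With probability at least $1-6/p-t^{-2}$,
$$|\hat b-a^T\theta^0-P_ng_0|\le C\sqrt{V_0}\,\bigl(r^{3/2}\lambda^{1/2}+tr/\sqrt n\bigr).$$

{\bf Part II.} Let $s\ge4$ be an integer with $2s\le p$ and $s\lambda^2\le1$. There are a family on $\{-1,1\}^p$ with $\psi(x)=x$ and a compact convex set $\Theta$ on which $cI\preceq\I(\theta)\preceq CI$, with the following property. For every de-sparsified Lasso $T$ of the first coordinate there is a $\theta^0\in\Theta$ with at most $s$ non-zero entries such that, with probability at least $1-6/p-t^{-2}$,
$$|T-\theta_1^0|\ge c\min\{s^{3/2}\lambda^2,\sqrt s\,\lambda\}-Ct\|v(0)\|_2/\sqrt n .$$
The Lasso may be computed over $\Theta$ or over $\R^p$, and its tuning parameter $8\lambda$ may be replaced by any value that is at least $5\lambda$.
\end{theorem}

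{\bf Asymptotic scenario I.} Let $p\to\infty$ and $1/\kappa=O(1)$. The remainder in Part I is $o_\PP(\sqrt{V_0/n})$ when $s=o(n^{1/3}/\log^{2/3}p)$. If $s$ is of larger order than $n^{1/3}/\log^{2/3}p$ and in the range of Part II, then $\hat b$ is not $\sqrt n$-consistent in the family of Part II. Neither is any other de-sparsified Lasso with $\|v(0)\|_2=O(1)$. For $s\ge1/\lambda$, its error in one coordinate is of the order $\sqrt s\lambda$ of the usual $\ell_2$-bound for the entire vector.

\section{Re-weighting before de-sparsifying}\label{reweight.sec}

\subsection{Exponential families}

Let $f$ be the error in the fitted log-density. The bias of $\hat b$ is roughly $P[g_0f^2]/2$, whereas the Lasso only controls $Pf^2$. We therefore refit with a loss whose curvature is $P[|g_0|f^2]$. Write $[y]_M:=\max\{-M,\min\{y,M\}\}$, and $f_\delta:=\delta_0+\sum_{j=1}^p\delta_j\psi_j$ for $\delta\in\R^{p+1}$.

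{\bf Step 1.} Compute the Lasso $\hat\theta$ from $P^{(1)}$. Put $\hat V:=V(\hat\theta)$ and $w:=[g_{\hat\theta}]_M$, where $M:=\sqrt{\hat V}/\lambda$.

{\bf Step 2.} Solve the convex problem
$$\hat\delta:=\arg\min_{\delta\in\R^{p+1}}\Bigl\{P_{\hat\theta}\bigl[|w|e^{f_\delta}\bigr]-P^{(2)}\bigl[|w|f_\delta\bigr]+30\lambda\sqrt{\hat V}\|\delta\|_1\Bigr\}.$$

{\bf Step 3.} Let $\hat T$ be the cross-fitted version of
\begin{equation}\label{step3}
a^T\hat\theta+\sum_{j=1}^pa_j\hat\delta_j+P^{(3)}\bigl[we^{-f_{\hat\delta}}\bigr]-P_{\hat\theta}w .
\end{equation}

The procedure uses neither $s$ nor $\kappa$. Like the likelihood itself, it requires integrals under the model. Define $w_0:=[g_0]_{M_0}$ with $M_0:=\sqrt{V_0}/\lambda$.

\begin{theorem}\label{reweight.thm}
Assume (\ref{sparse}) and either Condition L, or Condition G with $r\le1$. For $t\ge1$, with probability at least $1-15/p-t^{-2}$,
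$$|\hat T-a^T\theta^0-(P_n-P)w_0|\le C\sqrt{V_0}\;r\,(\lambda+t/\sqrt n).$$
\end{theorem}

{\bf Asymptotic scenario II.} The family, $a$ and $\theta^0$ may change arbitrarily with $n$. Take $\Theta=\R^p$. Suppose that $p\to\infty$, that $\I(\theta^0)\succeq\kappa I$, and that (\ref{sparse}) holds with $s=o(\kappa\sqrt n/\log p)$. Let $z_\alpha$ be the $(1-\alpha/2)$-quantile of $N(0,1)$.

\begin{corollary}\label{ci.cor}
In Scenario II, $\hat V/V_0\to1$ in probability and
$$\liminf_{n\to\infty}\PP\Bigl(|\hat T-a^T\theta^0|\le z_\alpha\sqrt{\hat V/n}\Bigr)\ge1-\alpha .$$
If in addition $P[g_0^2\,1\{|g_0|>M_0\}]=o(V_0)$, then $\sqrt{n/V_0}\,(\hat T-a^T\theta^0)$ converges in law to $N(0,1)$.
\end{corollary}

The coverage statement holds along every sequence in Scenario II, so it is uniform. It does not even require a Lindeberg condition for $g_0$.

\subsection{Generalized linear models with random design}\label{glm.sec}

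The same idea works when the Fisher information is unknown. Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. The row vector $X_i\in[-1,1]^p$ has an unknown distribution. Given $X_i$, the response has density $\exp[yX_i\theta^0-b(X_i\theta^0)]$ with respect to a known non-degenerate probability measure on $[0,1]$. Logistic regression is an example. In this subsection $\I(\theta):=\EE\,\ddot b(X_1\theta)X_1^TX_1$, which we assume invertible, and $V_0:=a^T\I(\theta^0)^{-1}a$.

Let $\hat\theta$ be an initial estimator independent of these $n$ observations, and put $\sigma_i^2:=\ddot b(X_i\hat\theta)$. Let $(w,\hat v)\in\R^n\times[0,\infty)$ minimize $\hat v$ subject to
\begin{equation}\label{weights}
\frac1n\sum_i\sigma_i^2w_i^2\le\hat v^2,\qquad\|w\|_\infty\le\frac{\hat v}\lambda,\qquad\Bigl\|\frac1n\sum_i\sigma_i^2w_iX_i^T-a\Bigr\|_\infty\le5\lambda\hat v .
\end{equation}
Then define
\begin{align*}
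\tilde\theta&:=\arg\min_\theta\Bigl\{\frac1n\sum_i|w_i|\bigl(b(X_i\theta)-Y_iX_i\theta\bigr)+8\lambda\hat v\|\theta-\hat\theta\|_1\Bigr\},\\
\tilde T&:=a^T\tilde\theta+\frac1n\sum_iw_i\frac{\sigma_i^2}{\ddot b(X_i\tilde\theta)}\bigl(Y_i-\dot b(X_i\tilde\theta)\bigr).
\end{align*}

\begin{theorem}\label{glm.thm}
Let $p\to\infty$ and $\|\hat\theta-\theta^0\|_1=o_\PP(1/\sqrt{\log p})$. Then $\hat v^2\le(1+o_\PP(1))V_0$ and
$$\liminf_{n\to\infty}\PP\bigl(|\tilde T-a^T\theta^0|\le z_\alpha\hat v/\sqrt n\bigr)\ge1-\alpha .$$
If $\I(\theta^0)\succeq\kappa I$ and (\ref{sparse}) holds with $s=o(\kappa\sqrt n/\log p)$, then the Lasso based on a suitable number $n_1=o(n)$ of further observations is such an initial estimator.
\end{theorem}

\section{The minimax rate}\label{all.sec}

\subsection{A bound for $\ell_1$-balls}

When $r$ is large, Lemma \ref{stable.lem} loses a factor $e^{2r}$, and the estimated influence function may be far from the true one. We then compare parameters in pairs. Define
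$$\xi_\theta:=g_\theta\sqrt{q_\theta},\qquad\omega_{\theta,\theta'}:=\frac{(q_\theta q_{\theta'})^{1/4}}{\int_0^1q_\theta^{\,u}q_{\theta'}^{1-u}\,du}.$$
The next identity has no remainder term.

\begin{lemma}\label{pair.lem}
Let $\bar\theta:=(\theta+\theta')/2$ and $\rho:=\int\sqrt{q_\theta q_{\theta'}}\,d\mu$. Then
$$(P_\theta-P_{\theta'})[\xi_{\bar\theta}\,\omega_{\theta,\theta'}]=\sqrt\rho\;a^T(\theta-\theta'),\qquad\omega_{\theta,\theta'}^2\,(q_\theta+q_{\theta'})\le4 .$$
\end{lemma}

There are too many pairs to estimate the mean of each $\xi_{\bar\theta}\omega_{\theta,\theta'}$ separately. We estimate these means on a coarse grid only, and their second differences on finer grids.

Fix a centre $\theta^c$, a radius $R\ge1$ and a compact convex set $\CC\subset\{\theta:\|\theta-\theta^c\|_1\le R\}$. For $z=(z^0,z^1,z^2)\in\R^{3p}$ define the following function on $\mathcal X$:
$$H(z):=\xi_{\theta^c+z^0}\;\omega_{\theta^c+z^1,\,\theta^c+z^2}.$$
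For $k\ge0$ let $\eta_k:=2^{-k}/R$ and $G_k:=\eta_k\mathbb Z^{3p}$, and put
\begin{align*}
D_{k,j}F(z)&:=F(z)-\tfrac12F(z+\eta_ke_j)-\tfrac12F(z-\eta_ke_j),\\
\ell_k(z)&:=\bigl(3+\|z\|_1/\eta_k\bigr)\log(9p)+k .
\end{align*}
The dictionary $\mathcal D$ consists of the following pairs of a function and a cost:
\begin{itemize}
\item $(\psi_j,\ell_0(0))$ for $j\le p$;
\item $(H(z),\ell_0(z))$ for $z\in G_0$;
\item $(D_{k,j}H(z),\ell_k(z))$ for $k\ge1$, $j\le3p$ and $z\in G_k$.
\end{itemize}
Let $\hat P_\ell h$ be a median of the averages of $h$ over $\lceil8\ell\rceil$ disjoint groups of $\lfloor n/\lceil8\ell\rceil\rfloor$ observations. If $\lceil8\ell\rceil>n$, set $\hat P_\ell h:=0$. Our confidence set is
$$\hat\CC:=\Bigl\{\theta\in\CC:\ |\hat P_\ell h-P_\theta h|\le9\|h\|_\theta\sqrt{\ell/n}\ \text{ for all }(h,\ell)\in\mathcal D\Bigr\}.$$

\begin{theorem}\label{ball.thm}
Let $1\le R\le1/\lambda$. If $\theta^0\in\CC$, then $\PP(\theta^0\in\hat\CC)\ge1-p^{-2}$. For all data and all $\theta,\theta'\in\hat\CC$,
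$$|a^T(\theta-\theta')|\le CR\lambda\,\max_{\CC}\sqrt V .$$
\end{theorem}

This theorem has no sparsity or eigenvalue assumption. The family enters the bound only through the Cram\'er--Rao variance.

\subsection{Rates for single parameters and in sup-norm}

\begin{theorem}\label{main.thm}
Assume (\ref{sparse}), Condition G and $s\log p\le\kappa n/300$. The following estimators may depend on $s$, $\kappa$ and $\Theta$.

{\bf Part I.} Let $\bar V:=\sup_\Theta V\le\|a\|_2^2/\kappa$. There is an estimator $T$ such that for all $t\ge1$, with probability at least $1-15/p-2t^{-2}$,
$$|T-a^T\theta^0|\le C\sqrt{\bar V}\Bigl(\frac t{\sqrt n}+\frac{s\log p}{\kappa n}\Bigr).$$

{\bf Part II.} There is an estimator $\check\theta$ such that, with probability at least $1-3/p$,
$$\|\check\theta-\theta^0\|_\infty\le\frac C{\sqrt\kappa}\Bigl(\sqrt{\frac{\log p}n}+\frac{s\log p}{\kappa n}\Bigr).$$
\end{theorem}

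\begin{theorem}\label{lower.thm}
Let $s\ge2$ be an integer with $s^3\le p$ and $s\lambda^2\le1$. There is a family with $\max_j\|\psi_j\|_\infty\le1$ and $cI\preceq\I(\theta)\preceq CI$ on $\Theta:=\{\|\theta\|_2\le1\}$ such that, for all estimators $T$ and $\check\theta$,
\begin{align*}
\sup_\theta\PP_\theta\bigl(|T-\theta_1|\ge c(n^{-1/2}+s\lambda^2)\bigr)&\ge3/8,\\
\sup_\theta\PP_\theta\bigl(\|\check\theta-\theta\|_\infty\ge c(\lambda+s\lambda^2)\bigr)&\ge3/8 .
\end{align*}
The suprema are over the $\theta\in\Theta$ with at most $s$ non-zero entries.
\end{theorem}

{\bf Asymptotic scenario III.} Let $\kappa$ be a sufficiently small constant, $p\to\infty$, $2\le s\le p^{1/3}$ and $s=o(n/\log p)$. In the worst family satisfying Condition G, the minimax rate is (\ref{rate}) for one coordinate and $\sqrt{\log p/n}+s\log p/n$ in sup-norm. In particular, all these families admit a $\sqrt n$-consistent estimator if and only if $s=O(\sqrt n/\log p)$. Individual families can be easier. As an illustration, let $s=\sqrt n$, let $p$ be polynomial in $n$ and ignore logarithms. Then (\ref{rate}) is $n^{-1/2}$, while the de-sparsified Lasso can have error $n^{-1/4}$.

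\section{Proofs}\label{proofs.sec}

We use Bernstein's inequality in the following form. Take $m$ independent centred variables that are bounded in absolute value by $B$ and have average variance at most $\sigma^2$. With probability at least $1-2e^{-y}$, their average is at most $\sqrt{2\sigma^2y/m}+By/(3m)$ in absolute value.

\subsection{Proofs for Section \ref{setup.sec}: Exponential families and the Lasso}

{\bf Proof of Lemma \ref{stable.lem}.}
Since $\|\dot d\|_\infty\le1$, we have $|d(\theta')-d(\theta)|\le\varepsilon$, which bounds the density ratio. The bounds for $\I$ and $V$ follow from $v^T\I(\theta)v=\min_{y\in\R}P_\theta(v^T\psi-y)^2$.

Let $\Pi_\theta$ be the orthogonal projection in $L_2(P_\theta)$ onto the span of $1,\psi_1,\dots,\psi_p$. By (\ref{repr}), the functions $g_{\theta'}q_{\theta'}/q_\theta$ and $g_\theta$ have the same inner products with this span. Hence
\begin{equation}\label{proj}
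\Pi_\theta\bigl(g_{\theta'}q_{\theta'}/q_\theta\bigr)=g_\theta .
\end{equation}
Because $\Pi_\theta g_{\theta'}=g_{\theta'}$, we get
$$\|g_\theta-g_{\theta'}\|_\theta\le(e^{2\varepsilon}-1)\|g_{\theta'}\|_\theta\le(e^{2\varepsilon}-1)e^{2\varepsilon}\sqrt{V(\theta)} .$$
\hfill$\square$

{\bf Proof of Lemma \ref{lasso.lem}.}
The argument is standard (see \cite{BvdG11}). Hoeffding's inequality gives $\PP(\TT^c)\le2p\cdot p^{-8/3}\le2/p$. Assume Condition G and write $\Delta:=\hat\theta-\theta^0$. On $\TT$,
\begin{equation}\label{basic}
d(\hat\theta)-d(\theta^0)-\dot d(\theta^0)^T\Delta\le4\lambda\|\Delta\|_1+8\lambda\bigl(\|\theta^0\|_1-\|\hat\theta\|_1\bigr).
\end{equation}
The left side is at least $\kappa\|\Delta\|_2^2/2$. With $S:=\{j:|\theta_j^0|>\lambda\}$ we have
$$\|\theta^0\|_1-\|\hat\theta\|_1\le2\|\Delta_S\|_1-\|\Delta\|_1+2\|\theta^0_{S^c}\|_1,$$
and $16\lambda\|\Delta_S\|_1\le\kappa\|\Delta\|_2^2/2+128\lambda^2|S|/\kappa$. Therefore
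$$\|\Delta\|_1\le32\lambda|S|/\kappa+4\|\theta^0_{S^c}\|_1\le32s\lambda/\kappa .$$

Under Condition L, apply this to the minimizer over the unit $\ell_1$-ball around $\theta^0$, on which $\I\succeq e^{-2}\kappa I$. Its error is at most $32e^2s\lambda/\kappa<r\le1$. So it is an interior point, and by strict convexity it is the global minimizer.

In both cases, the left side of (\ref{basic}) equals $P\log(q_{\theta^0}/q_{\hat\theta})$ and the right side is at most $12\lambda r$. \hfill$\square$

\subsection{Proofs for Section \ref{desparse.sec}: The de-sparsified Lasso}

{\bf Proof of Theorem \ref{desparse.thm}, Part I.}
Condition on the first fold and assume $\TT$. Put $g:=g_{\hat\theta}$ and $f:=\log(q_{\theta^0}/q_{\hat\theta})$, so that $|f|\le2r\le2$. By (\ref{repr}),
$$a^T\hat\theta+P^{(2)}g-a^T\theta^0=P^{(2)}g_0+(P^{(2)}-P)(g-g_0)+P_{\hat\theta}[g(e^f-1-f)].$$
By Lemma \ref{stable.lem} and Chebyshev's inequality, the second term is at most $Ctr\sqrt{V_0/n}$ in absolute value, except with probability $t^{-2}/3$. Since $Pe^{-f}=1$,
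$$P_{\hat\theta}f^2\le CP(e^{-f}-1+f)=CPf\le C\lambda r .$$
By Cauchy--Schwarz, the third term is at most $Cr\sqrt{V_0}\sqrt{\lambda r}$ in absolute value. Now average over the three permutations. \hfill$\square$

{\bf Proof of Theorem \ref{desparse.thm}, Part II.}

\emph{The family.} Put
$$K:=\min\{s-1,\lfloor1/\lambda\rfloor\}\ge2,\quad B:=\lfloor(s-1)/K\rfloor,\quad m:=BK\asymp s,\quad\alpha:=1/(2\sqrt m).$$
Under $\mu$, the first coordinate $\zeta$ is a fair sign. Given $\zeta$ there are $B$ independent blocks of signs $(U_1,\dots,U_K,W_1,\dots,W_K)$, each generated as follows.
\begin{itemize}
\item With probability $1-1/K$ the entries are independent, the $U_k$ have mean $0$ and the $W_k$ have mean $\beta:=\alpha\zeta$.
\item With probability $1/K$ the block is \emph{frozen}: all $U_k$ equal one common fair sign, and all $W_k$ equal $1$.
\end{itemize}
The remaining $p-2m-1$ coordinates are independent fair signs. The moment generating function of a block at $\vartheta=(u,y)\in\R^{2K}$ is
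$$F_\beta(\vartheta)=\Bigl(1-\frac1K\Bigr)\prod_k\cosh u_k\,(\cosh y_k+\beta\sinh y_k)+\frac1K\cosh\Bigl(\sum_ku_k\Bigr)e^{\sum_ky_k}.$$
Let $\Theta$ consist of the $\theta$ with $\|\theta\|_2\le1$ whose restriction to each block has $\ell_1$-norm at most $1$.

\emph{The information.} Under $\mu$ and given $\zeta$, a linear combination of one block with coefficients $h\in\R^{2K}$ has variance at least $(1-1/K)(1-\alpha^2)\|h\|_2^2\ge3\|h\|_2^2/8$. Its second moment is at most
$$\|h\|_2^2+(\alpha^2+1/K)\|h\|_1^2\le4\|h\|_2^2 .$$
Under $P_\theta$ with $\theta\in\Theta$, the blocks and the remaining coordinates are still independent given $\zeta$. By Lemma \ref{stable.lem}, applied to each of them, the conditional covariance matrix of $(\psi_2,\dots,\psi_p)$ has eigenvalues in $[c,C]$.

For $\|\vartheta\|_1\le1$ and $|\beta|\le\alpha$, the formula for $F_\beta$ gives
$$e^{-1}\le F_\beta\le e,\quad\|\nabla_\vartheta F_\beta\|_\infty\le e,\quad|\partial_\beta F_\beta|\le C\|\vartheta\|_1,\quad\|\partial_\beta\nabla_\vartheta F_\beta\|_\infty\le C .$$
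The log-odds of $\zeta$ equal $2\theta_1$ plus the sum over blocks of $\log(F_\alpha/F_{-\alpha})$. They are thus bounded in absolute value by $2+C\alpha\sqrt{2m}\le C$. Let $\gamma$ be half the difference between the conditional means of $(\psi_2,\dots,\psi_p)$ given $\zeta=1$ and given $\zeta=-1$. The conditional mean of a block is $\nabla_\vartheta\log F_\beta$, so $\gamma$ has at most $2m$ non-zero entries, each bounded by $C\alpha$. Hence $\|\gamma\|_2\le C$. Decomposing the variance according to $\zeta$ yields, for $h\in\R^p$,
$$h^T\I(\theta)h\asymp\|h_{-1}\|_2^2+(h_1+\gamma^Th_{-1})^2\asymp\|h\|_2^2 .$$

\emph{Three parameters.} Let $\tau:=c_0\lambda$ for a small universal constant $c_0\le1$, so that $K\tau\le1$. In $\theta^\pm$ all $U$-coefficients equal $\pm\tau$. In $\theta^*$ all $W$-coefficients equal $\tau$, and
$$\theta_1^*:=-\frac B2\log\frac{F_\alpha(0,\tau\mathbf 1)}{F_{-\alpha}(0,\tau\mathbf 1)} .$$
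All other coefficients are zero. At $(0,\tau\mathbf 1)$ we have
$$\partial_\beta F_\beta=(K-1)\sinh\tau\,(\cosh\tau+\beta\sinh\tau)^{K-1}\asymp K\tau,$$
so $|\theta_1^*|\asymp BK\alpha\tau\asymp\sqrt m\,\tau$. For small $c_0$ the three parameters lie in $\Theta$. Each has at most $m+1\le s$ non-zero entries.

Under each of them $\zeta$ is a fair sign. By the covariance bound above, the conditional mean of a block differs from its value under $\mu$ by at most $C\sqrt K\tau$ in $\ell_2$-norm. The $U_k$ are exchangeable and so are the $W_k$. Thus, for small $c_0$,
\begin{equation}\label{shift}
\|\dot d(\theta)-\dot d(0)\|_\infty\le C\tau\le\lambda,\qquad\theta\in\{\theta^+,\theta^-,\theta^*\}.
\end{equation}
Under $\theta^*$, the $U_k$ keep mean zero and the mean of each $W_k$ moves by the same amount $\delta^*$. Under $\theta^+$ and $\theta^-$, the $U_k$ have opposite means. The mean of $W_k$ then equals the probability that its block is frozen, so it moves by
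$$\delta=\frac1K\Bigl(1-\frac1K\Bigr)\frac{\cosh(K\tau)-\cosh^K\tau}{F_0(\tau\mathbf 1,0)}\ge cK\tau^2 .$$
Here we used $\cosh(K\tau)\ge\cosh^K\tau+\binom K2\sinh^2\tau$, which follows by expanding $(\cosh\tau\pm\sinh\tau)^K$. By (\ref{shift}), $\delta+|\delta^*|\le C\tau$.

\emph{The bias.} By (\ref{shift}), on $\TT$ we have $\|P'\psi-\dot d(0)\|_\infty\le5\lambda$. The KKT conditions then show that the Lasso is zero. So with probability at least $1-6/p$, the estimator $T$ equals $T_0:=v(0)^T(P_n\psi-\dot d(0))$.

Let $A$ be the largest absolute bias of $T_0$ at the three parameters, and let $\bar v$ be the sum of the $W$-entries of $v(0)$. Averaging the biases at $\theta^+$ and $\theta^-$ gives $A\ge|\bar v|\delta$. At $\theta^*$ we get $A\ge|\theta_1^*|-|\bar v||\delta^*|$. Therefore
$$A\ge\frac{|\theta_1^*|\,\delta}{\delta+|\delta^*|}\ge c\sqrt m\,K\tau^2\ge c\min\{s^{3/2}\lambda^2,\sqrt s\,\lambda\}.$$
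Since $\var(T_0)\le C\|v(0)\|_2^2/n$, Chebyshev's inequality completes the proof. \hfill$\square$

\subsection{Proofs for Section \ref{reweight.sec}: Re-weighting before de-sparsifying}

{\bf Proof of Theorem \ref{reweight.thm}.}
Condition on the first fold and assume $\TT$. Put $g:=g_{\hat\theta}$ and $\psi_0:=1$. Write $\log(q_{\theta^0}/q_{\hat\theta})=f_{\delta^*}$, where $\delta_j^*=\theta_j^0-\hat\theta_j$ for $j\ge1$ and $\|\delta^*\|_1\le2r$.

\emph{The weighted fit.} We have $|w|\le M$ and $Pw^2\le e^2\hat V$. By Bernstein's inequality with $y=2\log p$, except with probability $3/p$,
$$\max_{0\le j\le p}\bigl|(P^{(2)}-P)[|w|\psi_j]\bigr|\le(\sqrt{12}\,e+4)\lambda\sqrt{\hat V}\le\Lambda:=15\lambda\sqrt{\hat V}.$$
Assume this bound. For $\delta\in\R^{p+1}$ let $u_\delta:=f_{\delta^*}-f_\delta$. The criterion of Step 2 at $\delta$, minus its value at $\delta^*$, equals
$$P\bigl[|w|(e^{-u_\delta}-1+u_\delta)\bigr]+(P^{(2)}-P)[|w|u_\delta]+2\Lambda(\|\delta\|_1-\|\delta^*\|_1).$$
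This is at least
$$P\bigl[|w|(e^{-u_\delta}-1+u_\delta)\bigr]+\Lambda\|\delta\|_1-3\Lambda\|\delta^*\|_1 .$$
So a minimizer exists, and with $u:=u_{\hat\delta}$,
\begin{equation}\label{weighted}
\|\hat\delta\|_1\le6r,\qquad|u|\le8r,\qquad P\bigl[|w|(e^{-u}-1+u)\bigr]\le6\Lambda r .
\end{equation}

\emph{The error.} By (\ref{repr}), $\sum_{j\ge1}a_j(\delta_j^*-\hat\delta_j)=P_{\hat\theta}[gu]$. Also $P[we^{-f_{\hat\delta}}]=P_{\hat\theta}[we^u]$. Hence (\ref{step3}) minus $a^T\theta^0$ is exactly
$$(P^{(3)}-P)\bigl[we^{-f_{\hat\delta}}\bigr]+P_{\hat\theta}\bigl[w(e^u-1-u)\bigr]+P_{\hat\theta}[(w-g)u].$$
For $|u|\le8$ we have $0\le e^u-1-u\le C(e^{-u}-1+u)$, and moreover $q_{\hat\theta}\le e^2q_{\theta^0}$. So (\ref{weighted}) bounds the second term by $Cr\lambda\sqrt{V_0}$. The third term obeys the same bound, because $P_{\hat\theta}|w-g|\le\hat V/M=\lambda\sqrt{\hat V}$.

For the first term, $e^{-r}\le M/M_0\le e^r$ implies $|[y]_M-[y]_{M_0}|\le(e^r-1)|y|$. By Lemma \ref{stable.lem},
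$$\|we^{-f_{\hat\delta}}-w_0\|_{\theta^0}\le(e^{6r}-1)\|w\|_{\theta^0}+\|g-g_0\|_{\theta^0}+(e^r-1)\sqrt{V_0}\le Cr\sqrt{V_0}.$$
Apply Chebyshev's inequality given the first two folds. The first term then differs from $(P^{(3)}-P)w_0$ by at most $Ctr\sqrt{V_0/n}$, except with probability $t^{-2}/3$. Averaging over the three permutations proves the theorem. \hfill$\square$

{\bf Proof of Corollary \ref{ci.cor}.}
In Scenario II, $r\sqrt{\log p}\to0$. So Condition L holds eventually, $\hat V/V_0\to1$ in probability by Lemma \ref{stable.lem}, and
$$\sqrt{n/V_0}\,(\hat T-a^T\theta^0)=\sqrt{n/V_0}\,(P_n-P)w_0+o_\PP(1).$$
The leading term is a sum of independent centred variables bounded by $2/\sqrt{\log p}$. Its variance is at most one. Along any subsequence on which this variance converges to some $\sigma^2\le1$, the limit law is $N(0,\sigma^2)$. This gives the coverage. The extra condition implies $\|w_0-g_0\|_{\theta^0}^2=o(V_0)$, so that $\sigma^2=1$. \hfill$\square$

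{\bf Proof of Theorem \ref{glm.thm}.}
As the responses lie in $[0,1]$, we have $\ddot b\le1/4$ and $|\dddot b|\le\ddot b$. Thus $\ddot b(x+y)\le e^{|y|}\ddot b(x)$. Condition on $\hat\theta$. We may suppose that $\varepsilon:=\|\hat\theta-\theta^0\|_1\le1$ and $\varepsilon\sqrt{\log p}\to0$.

\emph{The weights.} Let $V_1:=a^T\I(\hat\theta)^{-1}a\le e^\varepsilon V_0$ and $\gamma_i:=X_i\I(\hat\theta)^{-1}a$. Then $\EE\sigma_i^2\gamma_iX_i^T=a$ and $\EE\sigma_i^2\gamma_i^2=V_1$. Try the weights $w_i':=[\gamma_i]_{\sqrt{V_1}/\lambda}$. Truncation changes each entry of $\EE\sigma_i^2\gamma_iX_i^T$ by at most $\lambda\sqrt{V_1}$. By Bernstein's inequality, sampling changes all entries by at most $4\lambda\sqrt{V_1}$, except with probability $2/p$. The average of $\sigma_i^2w_i'^2$ has mean at most $V_1$ and variance at most $V_1^2/\log p$. So $w'$ satisfies (\ref{weights}) with $(1+o_\PP(1))\sqrt{V_1}$ in place of $\hat v$. This proves the bound for $\hat v$.

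\emph{The weighted fit.} Now condition also on the design. The errors $\epsilon_i:=Y_i-\dot b(X_i\theta^0)$ are independent and centred, with $|\epsilon_i|\le1$ and variance at most $e^\varepsilon\sigma_i^2$. By (\ref{weights}) and Bernstein's inequality, $\|n^{-1}\sum_i|w_i|\epsilon_iX_i\|_\infty\le4\lambda\hat v$, except with probability $2/p$. Put $\Delta:=\tilde\theta-\theta^0$. Comparing the criterion at $\tilde\theta$ and at $\theta^0$ gives
$$\frac1n\sum_i|w_i|\bigl(b(X_i\tilde\theta)-b(X_i\theta^0)-\dot b(X_i\theta^0)X_i\Delta\bigr)+4\lambda\hat v\|\tilde\theta-\hat\theta\|_1\le12\lambda\hat v\varepsilon .$$
Hence $\|\tilde\theta-\hat\theta\|_1\le3\varepsilon$ and $n^{-1}\sum_i|w_i|\sigma_i^2(X_i\Delta)^2\le C\varepsilon\lambda\hat v$.

\emph{The error.} By Taylor's formula,
$$\dot b(X_i\theta^0)-\dot b(X_i\tilde\theta)=\ddot b(X_i\tilde\theta)\bigl\{-X_i\Delta+O((X_i\Delta)^2)\bigr\}.$$
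Let $\phi_i(y):=\sigma_i^2/\ddot b(X_i\hat\theta+y)-1$. The last constraint in (\ref{weights}) now yields
$$\tilde T-a^T\theta^0=\frac1n\sum_iw_i\epsilon_i+\frac1n\sum_iw_i\epsilon_i\,\phi_i\bigl(X_i(\tilde\theta-\hat\theta)\bigr)+O(\varepsilon\lambda\hat v).$$
Each $\phi_i$ vanishes at zero and is $e^3$-Lipschitz on $[-3,3]$. Let $\varsigma_i$ be independent fair signs. Symmetrization and the contraction inequality \cite[Theorem 4.12]{LT91} give
$$\EE\sup_{\|\delta\|_1\le3\varepsilon}\Bigl|\frac1n\sum_iw_i\epsilon_i\phi_i(X_i\delta)\Bigr|\le C\varepsilon\,\EE\Bigl\|\frac1n\sum_i\varsigma_iw_i\epsilon_iX_i\Bigr\|_\infty\le C\varepsilon\lambda\hat v .$$
The last step integrates Bernstein's inequality. Thus
$$\sqrt n(\tilde T-a^T\theta^0)/\hat v=\sum_iw_i\epsilon_i/(\hat v\sqrt n)+o_\PP(1).$$
The summands are bounded by $1/\sqrt{\log p}$ and have total variance at most $e^\varepsilon$. All these bounds are uniform in the design. The coverage follows as in Corollary \ref{ci.cor}.

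\emph{The initial estimator.} Choose $n_1=o(n)$ with $s\log p=o(\kappa\sqrt{n_1})$. Use the tuning parameter $8\lambda_1$, where $\lambda_1:=\sqrt{\log p/n_1}\ge\lambda$. By Hoeffding's inequality, with probability tending to one, the gradient of the empirical loss at $\theta^0$ has sup-norm at most $2\lambda_1$ and its Hessian is entrywise within $\lambda_1$ of $\I(\theta^0)$. For $\|\Delta\|_1\le1$, the loss at $\theta^0+\Delta$ then exceeds its linearization by at least $\kappa\|\Delta\|_2^2/(2e)-\lambda_1\|\Delta\|_1$. So the proof of Lemma \ref{lasso.lem} applies, and the $\ell_1$-error is at most $240s\lambda_1/\kappa=o(1/\sqrt{\log p})$. \hfill$\square$

\subsection{Proofs for Section \ref{all.sec}: The minimax rate}

{\bf Proof of Lemma \ref{pair.lem}.}
We have $\sqrt{q_\theta q_{\theta'}}=\rho\,q_{\bar\theta}$ and
$$q_\theta-q_{\theta'}=\log(q_\theta/q_{\theta'})\int_0^1q_\theta^{\,u}q_{\theta'}^{1-u}du .$$
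So the left side of the identity is $\sqrt\rho\,P_{\bar\theta}[g_{\bar\theta}\log(q_\theta/q_{\theta'})]$, and (\ref{repr}) applies. With $y:=\frac12\log(q_\theta/q_{\theta'})$,
$$\omega_{\theta,\theta'}^2(q_\theta+q_{\theta'})=2y^2\cosh y/\sinh^2y,$$
interpreted as $2$ at $y=0$. This is at most $4$, since $\sinh^2y\ge(\cosh y-1)\cosh y\ge\frac12y^2\cosh y$. \hfill$\square$

We need two auxiliary lemmas. Call a twice continuously differentiable map $F$ from a Euclidean space to a Hilbert space \emph{tame} if, for every coordinate $j$ and at every point,
$$\|\partial_jF\|\le17\|F\|,\qquad\|\partial_j^2F\|\le17\|F\| .$$

\begin{lemma}\label{tame1.lem}
The map $\theta\mapsto\xi_\theta\in L_2(\mu)$ is tame. For each $x$, the real-valued map $(\theta,\theta')\mapsto\omega_{\theta,\theta'}(x)$ is tame.
\end{lemma}

{\bf Proof.}
Fix $\theta$ and $j$. Put $Q_t:=q_{\theta+te_j}/q_\theta$ and $h_t:=g_{\theta+te_j}$, and let dots denote derivatives at $t=0$. With $\bar\psi_j:=\psi_j-P_\theta\psi_j$ we have $\dot Q=\bar\psi_j$ and $\ddot Q=\bar\psi_j^2-P_\theta\bar\psi_j^2$. So $|\dot Q|\le2$ and $|\ddot Q|\le4$. The first two derivatives of $\sqrt{Q_t}$ are $\bar\psi_j/2$ and $\bar\psi_j^2/4-P_\theta\bar\psi_j^2/2$, both bounded by one.

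By (\ref{proj}), $\Pi_\theta(Q_th_t)$ does not depend on $t$. Since $h_t$ lies in the range of $\Pi_\theta$,
$$\dot h=-\Pi_\theta(\dot Qh_0),\qquad\ddot h=-\Pi_\theta(\ddot Qh_0+2\dot Q\dot h).$$
Hence $\|\dot h\|_\theta\le2\|h_0\|_\theta$ and $\|\ddot h\|_\theta\le12\|h_0\|_\theta$. The product rule for $\xi_{\theta+te_j}=h_t\sqrt{Q_t}\sqrt{q_\theta}$ gives $\|\partial_j\xi\|\le3\|\xi\|$ and $\|\partial_j^2\xi\|\le17\|\xi\|$.

For $\omega$, put $y:=\log q_\theta(x)$ and $y':=\log q_{\theta'}(x)$. Then
$$\log\omega=\frac{y+y'}4-\log\int_0^1e^{uy+(1-u)y'}du .$$
The first two $y$-derivatives of the last logarithm are the mean and the variance of a distribution on $[0,1]$. Also $|\partial_jy|\le2$ and $|\partial_j^2y|\le1$. So $|\partial_j\log\omega|\le3/2$ and $|\partial_j^2\log\omega|\le7/4$, whence $|\partial_j^2\omega|\le4\omega$. The same holds for the coordinates of $\theta'$ by symmetry. \hfill$\square$

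The norm of a tame map may grow exponentially in the $\ell_1$-distance. Under centred random perturbations only the total variance counts.

\begin{lemma}\label{tame2.lem}
Let $F$ be tame.

(i) For $|t|\le1$, $\|F(z+te_j)\|\le C\|F(z)\|$. Moreover $\|D_{k,j}F(z)\|\le C\eta_k^2\|F(z)\|$.

(ii) If $Z$ has independent coordinates, $\EE Z=z$ and $\|Z-z\|_\infty\le1$, then
$$\EE\|F(Z)\|^2\le\exp\Bigl(C\sum_j\var Z_j\Bigr)\|F(z)\|^2 .$$
\end{lemma}

{\bf Proof.}
The first claim in (i) is Gr\"onwall's inequality. The second follows from it by Taylor's formula, as $\eta_k\le1$. For (ii), the function $N:=\|F\|^2$ satisfies $\partial_j^2N\le CN$. By Taylor's formula and (i), for every fixed point $y$,
$$\EE N\bigl(y+(Z_j-z_j)e_j\bigr)\le(1+C\var Z_j)N(y).$$
Apply this to one coordinate after another. \hfill$\square$

{\bf Proof of Theorem \ref{ball.thm}.}

\emph{Step 1: coverage.} Fix $(h,\ell)\in\mathcal D$ and let $J:=\lceil8\ell\rceil\le9\ell$. If $J>n$, then $|Ph|\le3\|h\|_{\theta^0}\sqrt{\ell/n}$, so $\theta^0$ satisfies the constraint. If $J\le n$, each group has at least $n/(2J)$ observations. Its average is further than $2\|h\|_{\theta^0}\sqrt{2J/n}\le9\|h\|_{\theta^0}\sqrt{\ell/n}$ from $Ph$ with probability at most $1/4$. By Hoeffding's inequality the median is that far with probability at most $e^{-J/8}\le e^{-\ell}$.

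There are at most $3p$ dictionary elements for each $(k,z)$, and
$$\sum_{y\in\mathbb Z^{3p}}(9p)^{-\|y\|_1}=\Bigl(1+\frac2{9p-1}\Bigr)^{3p}\le e .$$
So $\sum_{\mathcal D}e^{-\ell}\le3p\,(9p)^{-3}\,e\sum_{k\ge0}e^{-k}\le p^{-2}$. This proves the first claim.

From now on fix the data and $\theta,\theta'\in\hat\CC$. Put $\bar\theta:=(\theta+\theta')/2\in\CC$ and $\|h\|_*^2:=\|h\|_\theta^2+\|h\|_{\theta'}^2$. By the triangle inequality,
\begin{equation}\label{close}
|(P_\theta-P_{\theta'})h|\le13\|h\|_*\sqrt{\ell/n}\qquad\text{for all }(h,\ell)\in\mathcal D .
\end{equation}

\emph{Step 2: reduction.} Taking $h=\psi_j$ in (\ref{close}) gives $\|\dot d(\theta)-\dot d(\theta')\|_\infty\le C\lambda$. By convexity of $d$,
$$-\log\rho=\tfrac12d(\theta)+\tfrac12d(\theta')-d(\bar\theta)\le\tfrac14(\theta-\theta')^T\bigl(\dot d(\theta)-\dot d(\theta')\bigr)\le CR\lambda\le C .$$
Define $\phi(z):=(P_\theta-P_{\theta'})H(z)$ and $z^*:=(\bar\theta-\theta^c,\theta-\theta^c,\theta'-\theta^c)$, so that $\|z^*\|_1\le3R$. By Lemma \ref{pair.lem} it suffices to show
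\begin{equation}\label{goal}
|\phi(z^*)|\le CR\lambda\sqrt{V(\bar\theta)} .
\end{equation}

\emph{Step 3: rounding.} The $\eta$-rounding of a real number $y$ is the random variable $Y$ with mean $y$ and values in $\{\eta\lfloor y/\eta\rfloor,\eta\lceil y/\eta\rceil\}$. It satisfies
\begin{equation}\label{round}
|Y-y|\le\eta,\quad\EE|Y|=|y|,\quad\var Y\le\eta|y|,\quad\PP(Y\ne0)\le|y|/\eta .
\end{equation}
Suppose we add $\pm\eta$, with an independent fair sign, whenever $Y/\eta$ is odd. The result has mean $y$ and takes values in $\{2\eta\lfloor y/(2\eta)\rfloor,2\eta\lceil y/(2\eta)\rceil\}$. So it has the law of the $2\eta$-rounding.

In the rest of this proof, $\EE$ and $\PP$ refer to roundings of the $3p$ coordinates of $z^*$, performed independently. Let $Z^k$ use mesh $\eta_k$ in every coordinate. For $k\ge1$, let $Z^{k,j}\in G_k$ use mesh $\eta_{k-1}$ in the coordinates $i<j$ and mesh $\eta_k$ in the coordinates $i\ge j$. Let $O_{k,j}$ be the event that $Z_j^{k,j}/\eta_k$ is odd. By the preceding paragraph,
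$$\EE\phi(Z^{k,j})-\EE\phi(Z^{k,j+1})=\EE\bigl[1_{O_{k,j}}D_{k,j}\phi(Z^{k,j})\bigr].$$
Here $Z^{k,1}$ has the law of $Z^k$, and $Z^{k,3p+1}$ that of $Z^{k-1}$. Since $\phi$ is continuous, $\EE\phi(Z^k)\to\phi(z^*)$. Summing over $j$ and $k$ gives
\begin{equation}\label{telescope}
\phi(z^*)=\EE\phi(Z^0)+\sum_{k\ge1}\sum_{j=1}^{3p}\EE\bigl[1_{O_{k,j}}D_{k,j}\phi(Z^{k,j})\bigr].
\end{equation}
The bound (\ref{close}) applies to every value of $\phi$ or $D_{k,j}\phi$ on the right.

\emph{Step 4: norms and costs.} Fix $k\ge1$ and $j$, and write $Z:=Z^{k,j}$. Let $\EE_j$ denote expectation given $Z_j$. Write $H(Z)=\xi(Z)\omega(Z)$. The first factor depends only on the first $p$ coordinates and the second only on the last $2p$. So the two factors are independent, also given $Z_j$.

We have $|Z_j-z_j^*|\le1$. By (\ref{round}), the other coordinates have total variance at most $3R\eta_0=3$. Lemmas \ref{tame1.lem}, \ref{tame2.lem} and \ref{pair.lem} therefore give, for every $x$,
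$$\EE_j\int\xi(Z)^2d\mu\le CV(\bar\theta),\qquad\EE_j\,\omega(Z)(x)^2\le C\omega_{\theta,\theta'}(x)^2\le\frac{C}{q_\theta(x)+q_{\theta'}(x)} .$$
This does not require the rounded parameters to lie in $\CC$. By Lemma \ref{tame2.lem}(i), the same bounds hold for $D_{k,j}\xi$ and $D_{k,j}\omega$ with an extra factor $C\eta_k^4$. Now $D_{k,j}H$ equals $(D_{k,j}\xi)\,\omega$ if $j\le p$, and $\xi\,D_{k,j}\omega$ otherwise. By independence and Fubini's theorem,
\begin{equation}\label{norm}
\EE_j\|D_{k,j}H(Z)\|_*^2\le C\eta_k^4V(\bar\theta).
\end{equation}
By (\ref{round}), $\EE_j\|Z\|_1\le3R+\eta_k$, so
\begin{equation}\label{cost}
\EE_j\,\ell_k(Z)\le(4+3\cdot2^kR^2)\log(9p)+k\le C2^kR^2\log p .
\end{equation}
The same arguments without conditioning give $\EE\|H(Z^0)\|_*^2\le CV(\bar\theta)$ and $\EE\ell_0(Z^0)\le CR^2\log p$.

\emph{Step 5: summation.} By (\ref{close}) and Cauchy--Schwarz, $\EE|\phi(Z^0)|\le CR\lambda\sqrt{V(\bar\theta)}$. In the same way, (\ref{norm}) and (\ref{cost}) give
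$$\EE_j|D_{k,j}\phi(Z^{k,j})|\le C\eta_k^2\,2^{k/2}R\lambda\sqrt{V(\bar\theta)} .$$
The event $O_{k,j}$ is determined by $Z_j^{k,j}$, and $\sum_j\PP(O_{k,j})\le3R/\eta_k$ by (\ref{round}). Since $R\eta_k=2^{-k}$, level $k$ in (\ref{telescope}) contributes at most
$$C\,2^{-k/2}R\lambda\sqrt{V(\bar\theta)} .$$
Summing this geometric series proves (\ref{goal}). \hfill$\square$

{\bf Proof of Theorem \ref{main.thm}.}
If $r\le1$, Part I follows from Theorem \ref{reweight.thm} and Chebyshev's inequality for $(P_n-P)w_0$.

In general, let $\theta^c$ be the Lasso over $\Theta$ based on the first fold. Put $R:=\max\{r,1\}$ and $\CC:=\Theta\cap\{\|\theta-\theta^c\|_1\le R\}$. By Lemma \ref{lasso.lem}, $\theta^0\in\CC$ with probability at least $1-2/p$. Given the first fold, apply Theorem \ref{ball.thm} to the other $2n/3$ observations. This is allowed because $s\lambda^2\le\kappa/300$ implies $R\sqrt{3/2}\,\lambda\le1$. Let $T$ be the maximum of $a^T\theta$ over the compact set $\hat\CC$, or zero if that set is empty. If $\theta^0\in\CC$, then
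$$|T-a^T\theta^0|\le CR\lambda\sqrt{\bar V}$$
with conditional probability at least $1-p^{-2}$. This proves Part I for $r>1$. For Part II, use this estimator with $a=e_1,\dots,e_p$ and take a union bound. \hfill$\square$

{\bf Proof of Theorem \ref{lower.thm}.}
Under $\mu$ let $U$ be uniform on $\{0,1\}$ and let $W_2,\dots,W_p$ be fair signs, all independent. Put $\psi_1:=U$ and $\psi_j:=UW_j$ for $j\ge2$. Under $P_\theta$ the probability $\pi$ of $U=1$ has log-odds $\theta_1+\sum_{j\ge2}\log\cosh\theta_j$, which lie in $[-1,3/2]$ for $\theta\in\Theta$. Given $U=1$, the $W_j$ are independent with means $\gamma_j:=\tanh\theta_j$. Since $\|\gamma\|_2\le1$ and $\|\gamma\|_\infty\le\tanh1$,
$$h^T\I(\theta)h=\pi\sum_{j\ge2}(1-\gamma_j^2)h_j^2+\pi(1-\pi)\Bigl(h_1+\sum_{j\ge2}\gamma_jh_j\Bigr)^2\asymp\|h\|_2^2 .$$

Let $k:=s-1$, $L:=\lfloor(p-1)/k\rfloor$ and $\tau:=\lambda/\sqrt{30}$. Take $k$ disjoint groups of $L$ indices from $\{2,\dots,p\}$. Form a random set $S$ by choosing one index uniformly from each group, independently. Put $\theta_j:=\tau$ for $j\in S$, $\theta_1:=-k\log\cosh\tau$, and $\theta_j:=0$ otherwise. Then $\theta\in\Theta$ and $|\theta_1|\ge cs\lambda^2$. The density $q_\theta$ equals $1$ when $U=0$ and $\prod_{j\in S}(1+W_j\tanh\tau)$ when $U=1$. For two independent draws $\theta,\theta'$,
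$$\int q_\theta q_{\theta'}d\mu=\tfrac12+\tfrac12(1+\tanh^2\tau)^{|S\cap S'|}\le e^{\tau^2|S\cap S'|},$$
and $|S\cap S'|$ is binomial with parameters $k$ and $1/L$. So the $\chi^2$-divergence of the mixture of the $P_\theta^{\otimes n}$ from $\mu^{\otimes n}$ satisfies
$$1+\chi^2\le\exp\bigl(k(p^{1/30}-1)/L\bigr)\le e^{1/5}<5/4 .$$
Here we used $k/L\le2s^2/p\le2p^{-1/3}$ and $p^{1/30}-1\le p^{1/3}/10$. The total variation distance is thus at most $1/4$. Hence every test of $\theta=0$ against the mixture has one of its two error probabilities at least $3/8$.

The two hypotheses are separated by $cs\lambda^2$ in the first coordinate and by $c(\lambda+s\lambda^2)$ in sup-norm. This gives the second claim and the term $s\lambda^2$ in the first. For the term $n^{-1/2}$, compare $\theta=0$ with $\theta=e_1/(2\sqrt n)$, for which $1+\chi^2\le e^{1/16}$. The first claim follows by using whichever of the two separations is larger. \hfill$\square$

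\end{document}
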